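\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opt}{\psi^{\star}}
\newcommand{\mb}{\psi^{\mathrm{mb}}}
\newcommand{\stmt}[1]{\par\vspace{0.5em}\noindent\textbf{#1}}
\newcommand{\remarks}{\par\vspace{0.3em}\noindent\emph{Remarks:} }
\newcommand{\done}{\hfill$\blacksquare$\par}
\begin{document}

\title{Minimax Value of Consensus in Federated Nonconvex Learning with a Common Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how well any federated method can trade error against time, computation, uploads and device-to-device messages. The model is the one used to analyze consensus-based federated policy gradient: $m$ agents draw independent unbiased gradients of one smooth nonconvex objective, subject to a variance bound. Each message is charged as a unit, and the error is the expected squared gradient norm in the worst case over objectives, oracles and dimensions. We prove a lower bound on the pattern of communication itself, valid for randomized and event-triggered protocols with messages of any length. It has three consequences. On time-invariant two-way networks, minibatch stochastic gradient descent (SGD) matches the error of any protocol up to a universal constant, with at most three times its duration and three times its traffic on every link. On undirected networks with arbitrary prices, delays and agent speeds, the minimax error under a deadline and a budget is given, up to universal constants, by a minimum over single trees. For arbitrary communication constraints, including one-way and time-varying links, the largest possible gain over minibatch SGD is $\Theta(\log m/\log\log m)$, and model averaging attains it.
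\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Consensus Algorithm, Communication Overheads, Minimax Lower Bound, Utility Function
\end{IEEEkeywords}

\section{Introduction}
Agents that learn a common policy can shorten training by pooling their stochastic gradients. They may upload to a server, exchange messages with neighbors over device-to-device (D2D) links, or keep computing alone. Each choice consumes time and money, at rates that vary across agents and links.

Xu, Li, Zhao and Zhang \cite{xu} studied this choice for federated reinforcement learning. They priced uploads, local updates and D2D exchanges, and proposed to maximize the reduction in gradient error per unit of cost. Their method inserts gradient consensus into periodic averaging, and its error bound improves with the algebraic connectivity of the D2D graph. This gives one achievable trade-off. It leaves open which trade-off is best, and how much of it is owed to consensus. They also name hierarchical networks with several servers as future work.

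Existing optimality results fix a particular resource. Woodworth \emph{et al.} \cite{graph} modeled parallel convex optimization by a dependency graph and gave lower bounds in terms of its depth and size. For smooth convex problems with periodic communication, the better of accelerated minibatch SGD and accelerated single-machine SGD is optimal up to logarithms \cite{intermittent}. The closest work is that of Tyurin and Richt\'arik \cite{fragile}, who determine the nonconvex time complexity for arbitrary agent speeds and symmetric delays. Their lower bound applies to zero-respecting methods and is a factor $\log m$ below their upper bound, and messages have no price. Bandwidth limits are treated, up to logarithms and for restricted classes of methods, in \cite{limited,bandwidth}. Those models charge per coordinate and are not comparable with ours. Cost-aware algorithms are developed in \cite{jiang,michelusi}.

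The usual hard instance \cite{arjevani} is poorly suited to priced communication. It hides each new direction behind a rare event, so one lucky sample reveals the whole direction. Only the lucky agent then has to upload, and taking the luckiest of $m$ agents introduces a logarithm. This paper uses an instance on which luck does not help. Each direction is split into many shares, a sample reveals at most one new share, and progress requires half of them in one place.

The result is a statement about every successful protocol that mentions no cost model. For an $L$-smooth objective with initial gap $\Delta$ and noise variance $\sigma^2$, reaching error $\varepsilon^2$ in high dimension requires order $L\Delta/\varepsilon^2$ nested aggregations of more than $\sigma^2/\varepsilon^2$ samples each (Theorem 1). We then convert this pattern into a run of minibatch SGD. With two-way links the conversion loses only constants, in all resources at once (Theorem 2). This yields the optimal error--cost trade-off on every priced undirected network (Theorem 3), and removes both the logarithm and the zero-respecting restriction from \cite{fragile}. Without two-way links the conversion loses a factor $\log m/\log\log m$, which is best possible (Theorem 4).

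Several ingredients are borrowed. Gated chains with hidden random directions come from Carmon \emph{et al.} \cite{carmon}, and placing the noise on the last active link comes from Arjevani \emph{et al.} \cite{arjevani}. Gates that need several coordinates appear in \cite{limited}, and hidden directions are spread over the components of a finite sum in \cite{dense}. Reversing a collection schedule to obtain a broadcast is classical \cite{gossip}.

Section II sets up the model. Section III states the theorems. Section IV applies them to the architecture of \cite{xu}, and Section V concludes. All proofs are in the Appendix.

\section{System Model and Problem Formulation}
A finite set $V$ of nodes contains $m$ agents. The other nodes are servers or relays. The agents minimize a common function $F:\mathbb{R}^d\to\mathbb{R}$, such as the negative expected return of a policy, starting from $\theta=0$. A \emph{query} at $\theta$ returns $g(\theta;\xi)$. The sample $\xi$ is drawn independently for each query, from the same law for all agents.

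Time consists of ticks $0,1,\dots,H$, which may be as short as desired. A \emph{point} is a pair (node, tick). There are two kinds of operations. A query starts at $(i,s)$ and ends at $(i,t)$, where $i$ is an agent. A \emph{message} starts at $(u,s)$ and ends at $(u',t)$, where $u\ne u'$. In both cases $s<t$. A \emph{schedule} is a set of operations in which each agent runs one query at a time. We write $p\preceq p'$ if one can travel from $p$ to $p'$ by waiting at nodes and following messages of the schedule.

In a \emph{protocol}, every node decides at every tick which operations to start, where to query and what to send. Its decisions are measurable functions of its own history and of a random seed shared by all nodes. Messages may have any content. The schedule may depend on the data, as it does with event-triggered uploads, so silence can also carry information. At tick $H$, a node fixed by the protocol outputs $\hat\theta$.

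A \emph{system} is any nonempty set $\cS$ of schedules, and a protocol is \emph{feasible} if its schedule always lies in $\cS$. This one notion covers topologies, delays, deadlines, total budgets, battery limits and interference constraints.

In \cite{xu}, an upload costs $C_1$, a query costs $C_2$, a D2D message costs $W=W_1+W_2$, and downloads are free. The utility is $\alpha(\psi_2-\psi_1)/\psi_0$, where $\psi_0$ is the cost, $\psi_1$ is the guaranteed error, $\psi_2$ is the initial error and $\alpha>0$. To maximize it over all methods, one has to know the least $\psi_1$ that can be guaranteed at each cost. That is the quantity studied below.

\section{Consensus versus the Minibatch Method}
We use the assumptions of \cite{xu}, together with a known bound $\Delta$ on the initial gap.

\stmt{Assumption 1 (A1).} \textit{For given $L,\Delta>0$ and $\beta,\sigma\ge0$, and for all $\theta,\theta'$:}
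\begin{itemize}
\item[1.] $\|\nabla F(\theta)-\nabla F(\theta')\|\le L\|\theta-\theta'\|$;
\item[2.] $F(0)-\inf F\le\Delta$;
\item[3.] $\E\,g(\theta;\xi)=\nabla F(\theta)$;
\item[4.] $\E\|g(\theta;\xi)-\nabla F(\theta)\|^2\le\beta\|\nabla F(\theta)\|^2+\sigma^2$.
\end{itemize}
The minimax error of a system is
\begin{equation}
\opt(\cS):=\sup_d\ \inf_{\text{feasible protocols}}\ \sup_{(F,g)}\ \E\|\nabla F(\hat\theta)\|^2,
\end{equation}
where $(F,g)$ ranges over the instances on $\mathbb{R}^d$ that satisfy A1. The letters $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

We next describe the benchmark. A query lies \emph{between} $p$ and $p'$ if $p\preceq$ its start and its end $\preceq p'$. For integers $R,b\ge1$, an \emph{$(R,b)$-chain} is a sequence of points $p_0,\dots,p_R$ with at least $b$ queries between each $p_{j-1}$ and $p_j$. A chain supports $R$ rounds of minibatch SGD: the model spreads from $p_{j-1}$, and $b$ gradients at that model are summed at $p_j$. Define
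\begin{equation}
\mb(\cS):=\min\Big\{L\Delta,\ \inf\Big(\frac{L\Delta}{R}+\frac{\sigma^2}{b}\Big)\Big\},
\end{equation}
with the infimum over all $(R,b)$-chains with $b\ge\beta$ in schedules of $\cS$. The standard analysis of SGD, recalled in Appendix A, gives
\begin{equation}
\opt(\cS)\le4\,\mb(\cS),
\label{upper}
\end{equation}
using at most two vectors per message.

Consensus methods need not contain long chains, since their agents may never hold the same model. We therefore use a weaker notion. Every point has \emph{$b$-level} at least $0$. A point $p$ has $b$-level at least $l\ge1$ if there are $b$ queries that start at points of $b$-level at least $l-1$ and end at points $\preceq p$. We call these queries \emph{witnesses} for $p$.

\stmt{Theorem 1 (T1).} \textit{There is a universal $c_1\in(0,1]$ with the following property. Fix $V$, $H$ and $0<\varepsilon^2\le c_1L\Delta$, and put}
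\begin{equation}
R=\Big\lfloor\frac{c_1L\Delta}{\varepsilon^2}\Big\rfloor,\qquad
b=1+\Big\lfloor\beta+\frac{\sigma^2}{\varepsilon^2}\Big\rfloor.
\label{Rb}
\end{equation}
\textit{There is a dimension $d$, polynomial in $|V|,H,R,b$, for which the following holds. If a protocol guarantees $\E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$ under A1 on $\mathbb{R}^d$, then on some such instance its schedule contains a point of $b$-level at least $R$ with probability at least $5/8$.}

\remarks Neither $R$ nor $b$ depends on the number of agents or on the network. The hard oracle satisfies Condition 4 for every value of $\xi$, so assuming bounded noise would not weaken the conclusion.

To pass from levels to chains, we reuse the communication of the protocol. Choose ticks $t_0<t_1<\cdots$, and discard the operations that do not lie inside one of the windows $[t_{j-1},t_j]$. Replace each window by three consecutive copies. The first contains its messages. The second contains its messages with time and direction reversed. The third contains its messages and its queries. We call the result a \emph{replay}, and write $\cS^{\leftrightarrow}$ for the set of replays of schedules in $\cS$.

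\stmt{Theorem 2 (T2).} \textit{Under A1, every system satisfies}
\begin{equation}
\mb(\cS^{\leftrightarrow})\le C\,\opt(\cS).
\end{equation}

\remarks A replay lasts at most $3H$ ticks. It sends at most three times as many messages as the original schedule over each link, counting both directions, and no agent makes more queries. Links that are active together in the replay were active together in the original. A replay can therefore be executed whenever the network is time-invariant, links have the same delay in both directions, and interference depends only on which links are active. On such networks, local updates, consensus, momentum and adaptive communication together gain at most constant factors over minibatch SGD on a fixed schedule.

For a deadline and a total budget, the extra resources are unnecessary and the optimum is explicit.

\stmt{Assumption 2 (A2).} \textit{Messages use the links of an undirected graph on $V$, without interference. A message on link $e$ takes $\lambda_e$ ticks and costs $w_e\ge0$. A query by agent $i$ takes $h_i$ ticks and costs $a_i\ge0$. The system $\cS_{H,B}$ consists of all such schedules that end by tick $H$ and cost at most $B>0$.}
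\vspace{0.5em}

A \emph{plan} is a rooted tree $\mathcal{T}$ in this graph with an integer $n_u\ge0$ at each of its nodes. Only agents may have $n_u>0$. Let $\lambda(u)$ be the delay from $u$ to the root along $\mathcal{T}$. The batch, duration and price of the plan are
\begin{gather*}
b=\sum_u n_u,\qquad D=\max_u\,[\lambda(u)+n_uh_u],\\
P=\sum_{e\in\mathcal{T}}w_e+\sum_u n_ua_u.
\end{gather*}

\stmt{Theorem 3 (T3).} \textit{Under A1 and A2,}
\begin{equation}
\begin{split}
\opt(\cS_{H,B})\asymp\min\Big\{&L\Delta,\\
&\inf\Big[L\Delta\Big(\frac DH+\frac PB\Big)+\frac{\sigma^2}{b}\Big]\Big\},
\end{split}
\label{formula}
\end{equation}
\textit{where the infimum is over plans with $b\ge\max\{1,\beta\}$. The same formula holds if the messages sent by one designated server are free.}

\remarks The constants do not depend on the graph, the prices, the delays or the speeds. Any number of servers and relays is allowed, so hierarchical networks are included. The last sentence covers the free downloads of \cite{xu}. By T1 and Markov's inequality, (\ref{formula}) also holds when the budget is imposed only in expectation. We do not address the computational cost of finding the best plan.

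When all prices vanish, the proof shows that the time needed for error $\varepsilon^2\le c_1L\Delta$ is $\asymp D^\star L\Delta/\varepsilon^2$. Here $D^\star$ is the least $D$ for which
\begin{equation}
\max_{o\in V}\sum_{\text{agents }i}\Big\lfloor\frac{(D-\mathrm{dist}(i,o))_+}{h_i}\Big\rfloor\ge b,
\end{equation}
where $\mathrm{dist}$ is the shortest delay and $b$ is given by (\ref{Rb}). For $\beta=0$ this gives the lower bound of \cite{fragile} without its factor $1/\log m$ and for all protocols. Their Fragile SGD is thus optimal up to a constant for symmetric delays.

Finally, we drop every assumption on the system. Links may be one-way, and they may appear and disappear.

\stmt{Theorem 4 (T4).} \textit{Let $r$ be the least positive integer with $r!\ge m$. Under A1, every system with $m$ agents satisfies}
\begin{equation}
\frac{c}{r}\,\mb(\cS)\le\opt(\cS)\le4\,\mb(\cS).
\label{general}
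\end{equation}
\textit{Conversely, for every sufficiently large $m$ there are a system with $m$ agents and a value of $\sigma$, with $\beta=0$, such that $\opt(\cS)\le(C/r)\,\mb(\cS)$. This system is a fixed network of one-way links with unit delays, unit query times and a deadline.}

\remarks We have $r\asymp\log m/\log\log m$ for large $m$. Both sides of (\ref{general}) refer to the same system, so no extra resource is granted. The extremal method takes a local step and averages models, repeatedly, up a tree without downlinks. Its advantage is not an artifact of the definition of $\mb$. Every chain in that system has at most $\sigma^2/(L\Delta)$ queries, and by T1 no method with so few queries guarantees error $c_1L\Delta$.

\section{Results for the Server and D2D Architecture}
Consider the architecture of \cite{xu} with agents of equal speed. The agents form a D2D graph $G$, and each is linked to one server. Prices are $C_1$, $C_2$ and $W\le C_1$, with free downloads. A message takes one tick and a query takes $E$ ticks, so that $E$ local interactions take as long as one local update. The deadline is $H=EK$. Let $N_G(n,\rho)$ be the least number of balls of radius $\rho$ in $G$ that together contain at least $n$ agents.

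\stmt{Corollary 1.} \textit{Under A1, the minimax error of this architecture with budget $B$ is, up to universal constants, the smaller of $L\Delta$ and}
\begin{equation}
\inf_{n,\tau}\Big[\frac{L\Delta\,\tau}{K}+\frac{\sigma^2}{n\tau}+\frac{L\Delta\,P(n,\tau)}{B}\Big].
\label{hybrid}
\end{equation}
\textit{Here $n\le m$ and $\tau$ are positive integers with $n\tau\ge\beta$, and}
\begin{equation*}
P(n,\tau)=C_2n\tau+W(n-1)+C_1\big(N_G(n,E\tau)-1\big).
\end{equation*}
\textit{If the server is removed, the same holds with the added constraint $N_G(n,E\tau)=1$.}
\vspace{0.5em}

The graph enters only through covering numbers. An optimal design sums gradients along D2D trees and makes at most one upload per tree in each period. Clustered designs with one upload per cluster have been proposed before \cite{lin}. Corollary 1 shows that, with the right clusters and period, no protocol does better by more than a constant.

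For comparison, the bound of \cite{xu} with learning rate $\eta$ and period $\tau$ is at least $2\Delta/(\eta K)+\eta L\sigma^2/m$, and it requires $\eta L\tau\le1$. The design with $n=m$ and period $\lceil1/(\eta L)\rceil$ attains this value up to a constant. It sends $O(m)$ D2D messages per period, whereas gradient consensus sends at least $mE$ per iteration. The saving in D2D messages is a factor $\Omega(E\tau)$.

\begin{table}[t]
\centering
\caption{Minimax error on a ring in the example of Section IV.}
\label{tab}
\begin{tabular}{cccc}
\toprule
Links & Order of $n$ & Order of $\tau$ & $\opt/(L\Delta)$\\
\midrule
Server only & $m^{2/3}$ & $m^{2/3}$ & $\Theta(m^{-1/3})$\\
D2D only & $m^{2/3}$ & $m^{2/3}$ & $\Theta(m^{-1/3})$\\
Both & $m$ & $m^{1/2}$ & $\Theta(m^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

The corollary also confirms the premise of \cite{xu} that the two kinds of links should be combined. Let $G$ be a ring, and take $E=1$, $K=m$, $\beta=C_2=0$, $\sigma^2=mL\Delta$, $B=mC_1$ and $W=C_1/\sqrt m$. In units of $L\Delta$, the first two terms of (\ref{hybrid}) are $\tau/m+m/(n\tau)\ge2m^{-1/2}$. Without D2D links we have $N_G=n$, and the third term is at least $(n-1)/m$. Without the server we have $n\le2\tau+1$. In either case, the inequality of arithmetic and geometric means bounds the sum below by $cm^{-1/3}$. The choices in Table \ref{tab} attain these bounds. So the combined architecture is polynomially better than every protocol for either part alone.

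\section{Conclusions}
This paper has determined, up to universal constants, the worst-case trade-off between error, time and cost for a common smooth nonconvex objective on any priced undirected network. Minibatch SGD on one tree attains it. Under arbitrary communication constraints, other methods can gain a factor of order $\log m/\log\log m$ over minibatch SGD, and no more.

These results concern the class A1 in high dimension, with messages charged as units. The hard instance is not claimed to arise from a Markov decision process. A larger guaranteed benefit from consensus would have to use something outside this model, such as smooth Hessians, low dimension or the structure of trajectories. Identifying such structure in reinforcement learning is a natural next step. It also remains open to determine $\opt(\cS)$ up to constants for each individual one-way system.

\appendices
\section{Minibatch SGD on a Chain}
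Write $t(p)$ for the tick of a point $p$.

\stmt{Lemma 1.} \textit{Let $p$ be a point at node $o$, and let $s\le t(p)$. For a node $u$, let $t_u$ be the last tick with $(u,t_u)\preceq p$, if there is one. The nodes with $t_u\ge s$ form a tree rooted at $o$, in which each $u\ne o$ sends its parent $u'$ a message that starts at $t_u$ and ends by $t_{u'}$.}

\emph{Proof.} By maximality of $t_u$, a route from $(u,t_u)$ to $p$ begins with a message. Let $u'$ be its receiver. The message ends at a point $\preceq p$, and hence by $t_{u'}$. In particular $t_{u'}>t_u$, so following parents leads to $o$. \done

\emph{Proof of (\ref{upper}).} Execute a schedule that contains an $(R,b)$-chain with $b\ge\beta$. In round $j$, the model $\theta_{j-1}$ is forwarded from $p_{j-1}$ to $p_j$ and to the starts of $b$ queries between them. Their answers are summed along the tree of Lemma 1 with $p=p_j$ and $s=t(p_{j-1})$. Different rounds use different messages, and each message carries at most a model and a partial sum.

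With $\bar g$ the mean of the answers, set $\theta_j=\theta_{j-1}-\bar g/(2L)$. Smoothness and $b\ge\beta$ give
\begin{equation*}
\E F(\theta_j)\le\E F(\theta_{j-1})-\frac{\E\|\nabla F(\theta_{j-1})\|^2}{4L}+\frac{\sigma^2}{8Lb}.
\end{equation*}
Let the seed choose $j^*$ uniformly from $\{0,\dots,R-1\}$, and freeze the model after $j^*$ updates. The node of $p_R$ then outputs a model with error at most
\begin{equation}
4L\Delta/R+\sigma^2/(2b).
\label{sgd}
\end{equation}
Alternatively, the output $0$ has error at most $2L\Delta$. \done

\section{The Hard Instance}
Fix positive integers $J$, $M$ and $d_0$. Write $x=(x_1,\dots,x_J)$ and $x_j=(x_{j,1},\dots,x_{j,M})$, with $x_{j,\xi}\in\mathbb{R}^{d_0}$. The instance is specified by unit vectors $v_{j,\xi}\in\mathbb{R}^{d_0}$, which we call the \emph{shares} of stage $j$. Put $y_0=1$ and
\begin{equation*}
y_{j,\xi}=\frac{\langle v_{j,\xi},x_{j,\xi}\rangle}{\sqrt{1+\|x_j\|^2}},\qquad
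y_j=\frac1{\sqrt M}\sum_{\xi=1}^M y_{j,\xi}.
\end{equation*}
Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Define
\begin{equation}
f(x)=-\sum_{j=1}^J\Psi(y_{j-1})(1+y_j)+\frac12\sum_{j=1}^J(\|x_j\|-2)_+^2.
\end{equation}
We refer to the $j$th summand of the first sum as term $j$.

For $0\le j<J$, obtain $f_{j,\xi}$ from $f$ by deleting the terms after $j+1$ and replacing $y_{j+1}$ by $\sqrt M\,y_{j+1,\xi}$ in term $j+1$. Let $f_{J,\xi}=f$. Let $j(x)$ be the largest $j\in\{0,\dots,J\}$ with $y_j>3/4$. The oracle draws $\xi$ uniformly from $\{1,\dots,M\}$ and returns
\begin{equation}
\hat g(x;\xi)=\nabla f_{j,\xi}(x)\quad\text{with } j=j(x).
\label{oracle}
\end{equation}

\stmt{Lemma 2.} \textit{There are positive universal constants $L_0,c_0,C_0$ such that:}
\begin{itemize}
\item[(a)] \textit{$f$ is $L_0$-smooth and $f(0)-\inf f\le2J$;}
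\item[(b)] \textit{$\|\nabla f(x)\|\ge c_0$ whenever $j(x)<J$;}
\item[(c)] \textit{$\hat g$ is unbiased, is exact when $j(x)=J$, and always satisfies $\|\hat g(x;\xi)-\nabla f(x)\|^2\le C_0(M-1)$.}
\end{itemize}

\emph{Proof.} For $j\ge1$, both $y_j$ and $y_{j,\xi}$ have the form $y(z)=\langle u,z\rangle/s$, where $z=x_j$, $s=\sqrt{1+\|z\|^2}$ and $u$ is a unit vector. We have
\begin{align*}
\nabla y&=s^{-1}(I-zz^\top/s^2)\,u,\\
\nabla^2y&=-\frac{uz^\top+zu^\top+\langle u,z\rangle I}{s^3}+\frac{3\langle u,z\rangle zz^\top}{s^5}.
\end{align*}
Hence $|y|\le1$, $\|\nabla y\|\le1$ and $\|\nabla^2y\|\le6$.

(a) The Hessian of each term is bounded by a universal constant. Each term involves at most two blocks $x_j$, and each block occurs in at most two terms. The second sum is half the squared distance to a convex set, so it is $1$-smooth. Also $f(0)\le0$ and $f\ge-2J$.

(b) Let $j$ be the first index with $y_j<4/5$. It exists because $y_J\le3/4$. With $z=x_j$, the gradient of $f$ in block $j$ is
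\begin{equation}
(\|z\|-2)_+\frac{z}{\|z\|}-\kappa\,\nabla y(z),
\label{block}
\end{equation}
where the first summand is $0$ at $z=0$. Here $\kappa=1+\Psi'(y_j)(1+y_{j+1})$ if $j<J$, and $\kappa=1$ if $j=J$. Thus $\kappa$ lies in the fixed interval $[1,1+2\|\Psi'\|_\infty]$.

By rotation, it suffices to bound the norm of (\ref{block}) for $z\in\mathbb{R}^2$ and $u=(1,0)$. The norm is continuous in $(z,\kappa)$ and tends to infinity with $\|z\|$, uniformly in $\kappa$. If (\ref{block}) vanishes, then $u$ is a multiple of $z$. So $z=tu$ with
\begin{equation*}
(|t|-2)_+\operatorname{sign}(t)=\kappa(1+t^2)^{-3/2}>0.
\end{equation*}
This forces $t>2$ and $y(z)>2/\sqrt5>4/5$. By compactness, the norm has a positive minimum $c_0$ on $\{y\le4/5\}$.

(c) The case $j(x)=J$ is immediate. Let $j=j(x)<J$. The deleted terms have zero gradient at $x$, because $\Psi=\Psi'=0$ on $(-\infty,3/4]$. The mean of $\sqrt M\,y_{j+1,\xi}$ over $\xi$ is $y_{j+1}$, so $\hat g$ is unbiased. Its error is the gradient of $\Psi(y_j)(y_{j+1}-\sqrt M\,y_{j+1,\xi})$. This is zero if $M=1$, and has norm at most $(1+\|\Psi'\|_\infty)(1+\sqrt M)$ in general. \done

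\section{Proof of T1}
\emph{Step 1: Scaling.} Set $\gamma=\min\{1,c_0^2/(4C_0)\}$, $k=\lceil4/\gamma\rceil$ and $c_1=\min\{1,c_0^2/(8kL_0)\}$. Take
\begin{equation*}
J=kR,\qquad M=1+\lfloor\gamma(\beta+\sigma^2/\varepsilon^2)\rfloor.
\end{equation*}
Then $M\ge\gamma b/2$, and so $kM/2\ge b$. With $\zeta=2\varepsilon L_0/(Lc_0)$, define
\begin{equation*}
F(\theta)=\frac{L\zeta^2}{L_0}f(\theta/\zeta),\qquad g(\theta;\xi)=\frac{2\varepsilon}{c_0}\,\hat g(\theta/\zeta;\xi).
\end{equation*}
By Lemma 2, $F$ is $L$-smooth, its gap is at most $8JL_0\varepsilon^2/(Lc_0^2)\le\Delta$, and $g$ is unbiased. Moreover,
\begin{equation}
j(\theta/\zeta)<J\ \Longrightarrow\ \|\nabla F(\theta)\|\ge2\varepsilon.
\label{large}
\end{equation}
At such $\theta$ the squared error of $g$ is at most $\beta\varepsilon^2+\sigma^2$, and elsewhere it is zero. So A1 holds for every choice of shares.

Draw the shares independently and uniformly from the unit sphere. Draw in advance an independent index $\xi$ for each agent and starting tick, and write $\xi_q$ for the index used by a query $q$. In Steps 2 and 3 we condition on these indices and on the seed, and work in the variable $x=\theta/\zeta$.

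\emph{Step 2: Bookkeeping for a fixed schedule.} Fix any schedule $\Sigma$. By recursion on ticks, we assign to each point $p$ a set $I(p)$ of pairs $(j,\xi)$ and a \emph{rank}. The rank of $p$ is the largest $j$ such that $I(p)$ contains at least $M/2$ pairs of stage $j$, or $0$ if there is none. The rank of a query is that of its start. A query $q$ of rank $j$ \emph{reveals} all pairs of stages $1,\dots,j$ and, if $j<J$, the single pair $(j+1,\xi_q)$. The set $I(p)$ consists of the pairs revealed by queries that end at points $\preceq p$. These sets increase along $\preceq$ and do not depend on the shares.

Suppose that $p$ has rank at least $j\ge1$. We claim that at least $M/2$ queries of rank exactly $j-1$ end at points $\preceq p$. Let $p'\preceq p$ be an earliest point of rank at least $j$. Every query that contributes to $I(p')$ starts at an earlier point $\preceq p$, so it has rank at most $j-1$. Thus $I(p')$ contains no pair of a stage after $j$, and it must contain at least $M/2$ pairs of stage $j$. Only queries of rank $j-1$ can have revealed these pairs, and each reveals one. This proves the claim.

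Apply the claim with $j=k(l-1)+1,\dots,kl$. A point of rank at least $kl$ is then preceded by at least $kM/2\ge b$ distinct queries of rank at least $k(l-1)$. Induction on $l$ gives
\begin{equation}
\text{rank}\ge kl\ \Longrightarrow\ b\text{-level}\ge l.
\label{ranklevel}
\end{equation}

\emph{Step 3: Unrevealed shares cannot be guessed.} Call $x$ \emph{lucky at $p$} if $\langle v_\alpha,x_\alpha\rangle>\|x_\alpha\|/25$ for some pair $\alpha\notin I(p)$. Suppose that $x$ is not lucky at $p$, and that $j$ exceeds the rank of $p$. Fewer than $M/2$ pairs of stage $j$ lie in $I(p)$. Applying Cauchy--Schwarz separately to these pairs and to the others gives $y_j\le1/\sqrt2+1/25<3/4$. Therefore
\begin{equation}
x\text{ is not lucky at }p\ \Longrightarrow\ j(x)\le\text{rank of }p.
\label{notlucky}
\end{equation}

For each $\Sigma$, define a \emph{virtual run} that executes exactly the operations of $\Sigma$. Nodes compute their messages, query vectors and output by applying the protocol to their virtual histories. They use $0$ whenever the protocol prescribes nothing. A query is answered by (\ref{oracle}), except that $j(x)$ is maximized only over indices up to the rank of the query. This answer depends only on $x$ and on the shares that the query reveals.

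By induction on ticks, the virtual history at $p$ depends only on the shares indexed by $I(p)$. A vector computed at $p$ is thus independent of each $v_\alpha$ with $\alpha\notin I(p)$. For $v$ uniform on the unit sphere of $\mathbb{R}^{d_0}$ and a fixed unit vector $e$, the spherical cap bound \cite{ball} states that
\begin{equation*}
\Pr(\langle v,e\rangle>1/25)\le e^{-d_0/1250}.
\end{equation*}
There are at most $2^{|V|^2(H+1)^2}$ schedules. Each has at most $|V|H$ queries and one output, and there are $JM$ pairs. Take $d_0=\lceil C(|V|^2H^2+\log(JM))\rceil$ with $C$ large, and let $d=JMd_0$. By a union bound, with probability at least $7/8$, no query vector or output in any virtual run is lucky at the point where it is computed.

On this event, let $\Sigma$ be the schedule of the real run. The real run coincides with the virtual run for $\Sigma$, by induction on ticks. Indeed, equal histories produce equal messages and query vectors, and (\ref{notlucky}) shows that the real and virtual answers agree. Because the union bound covers all schedules, it does not matter that $\Sigma$ depends on the shares.

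\emph{Step 4: Conclusion.} Remove the conditioning. By Markov's inequality, $\|\nabla F(\hat\theta)\|<2\varepsilon$ with probability at least $3/4$. With probability at least $5/8$, this event and the event of Step 3 both occur. Then (\ref{large}) and (\ref{notlucky}) show that the output point has rank $J=kR$. By (\ref{ranklevel}), its $b$-level is at least $R$. The probability is an average over the shares, so some fixed choice of shares achieves it. \done

We will use T1 in the following form. If $\opt(\cS)<\varepsilon^2\le c_1L\Delta$, then some schedule in $\cS$ has a point of $b$-level at least $R$, with $R$ and $b$ as in (\ref{Rb}). These values satisfy
\begin{equation}
L\Delta/R\le2\varepsilon^2/c_1,\qquad\sigma^2/b\le\varepsilon^2,\qquad b\ge\beta.
\label{values}
\end{equation}

\section{Proofs of T2 and T3}
If $\opt\ge c_1L\Delta$, then T2 and the lower bound in T3 are immediate. Otherwise take $\opt<\varepsilon^2\le c_1L\Delta$, and a schedule of the system with a point $p_R$ of $b$-level at least $R$.

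For $j=R,\dots,1$, choose $b$ witnesses that $p_j$ has $b$-level at least $j$, and let $p_{j-1}$ be an earliest of their starts. Then $p_{j-1}$ has $b$-level at least $j-1$ and $p_{j-1}\preceq p_j$. All these witnesses, and their routes to $p_j$, lie inside the window $[t(p_{j-1}),t(p_j)]$. The $R$ windows have disjoint interiors. Let $o_j$ be the node of $p_j$.

\emph{Proof of T2.} Replay these windows. The first copy of window $j$ contains a route from $o_{j-1}$ to $o_j$. The reversed copy contains a route from $o_j$ to the agent of each witness. The third copy contains the witnesses and their routes back to $o_j$. So the replay contains an $(R,b)$-chain. By (\ref{values}), $\mb(\cS^\leftrightarrow)\le(2/c_1+1)\varepsilon^2$. Let $\varepsilon^2$ decrease to $\opt$. \done

\emph{Proof of T3.} Write $\ell=D/H+P/B$ for a plan.

For the upper bound, send the model down the tree, let each agent $u$ make $n_u$ queries, and sum the answers up the tree. One round takes at most $2D$ ticks and costs at most $2P$. If $\ell\le1/2$, then $\lfloor1/(2\ell)\rfloor\ge1/(4\ell)$ rounds are feasible, and (\ref{sgd}) gives error at most $16L\Delta\ell+\sigma^2/(2b)$. The output $0$ has error at most $2L\Delta$, which covers both $\ell>1/2$ and the first term of the minimum.

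For the lower bound, the window lengths sum to at most $H$, and the costs of the operations inside the windows sum to at most $B$. Some window $[s,t(p_j)]$ therefore has
\begin{equation*}
\text{length}/H+\text{cost}/B\le2/R.
\end{equation*}
Apply Lemma 1 to $p_j$ and $s$, and let $n_u$ count the chosen witnesses at $u$. This is a plan with batch $b$. Its links correspond to distinct messages inside the window, so its price is at most the cost of the window. Lemma 1 gives $\lambda(u)\le t(p_j)-t_u$. The witnesses at $u$ run one at a time inside $[s,t_u]$, so $n_uh_u\le t_u-s$. Hence $D$ is at most the length of the window, and $\ell\le2/R$. By (\ref{values}), the bracket in (\ref{formula}) is at most $C\varepsilon^2$. Let $\varepsilon^2$ decrease to $\opt$.

If one server sends for free, the only link of the tree that may be unpaid is the one from that server to its parent. Delete it, and keep a part that contains at least half of the witnesses. Then double every $n_u$. The resulting plan has batch at least $b$ and $\ell\le4/R$, and the conclusion follows as before. \done

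\section{Proof of T4}
\stmt{Lemma 3.} \textit{Let $r\ge1$ satisfy $r!\ge m$. A schedule with a point of $b$-level at least $R\ge r+1$ contains an $(\lfloor R/(r+1)\rfloor,b)$-chain.}

\emph{Proof.} From each agent, take the first $b$ of its queries that start at $b$-level at least $l$, or all of them if there are fewer. Call the resulting set $Q_l$, so that $|Q_l|\le mb$. Every point of $b$-level at least $l+1$ has $b$ witnesses in $Q_l$. Indeed, if some witness is not in $Q_l$, then its agent has $b$ earlier queries in $Q_l$, and these are witnesses too.

Let $p$ have $b$-level at least $l\ge r+1$. Consider the sequences $(q_1,\dots,q_{r+1})$ with $q_a\in Q_{l-a}$ in which the end of $q_1$ is $\preceq p$ and the end of $q_{a+1}$ is $\preceq$ the start of $q_a$. There are at least $b^{r+1}$ of them. Since $|Q_{l-r-1}|\le mb$, at least $b^r/m$ of them have the same last query. Let $p'$ be its start, which has $b$-level at least $l-r-1$.

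Let $N$ be the number of queries between $p'$ and $p$. In each of these sequences, $q_1,\dots,q_r$ lie between $p'$ and $p$ and have strictly decreasing starting ticks. The sequence is thus determined by the set $\{q_1,\dots,q_r\}$, and
\begin{equation*}
\frac{b^r}{m}\le\binom Nr\le\frac{N^r}{r!}\le\frac{N^r}{m}.
\end{equation*}
So $N\ge b$. Repeating the argument from $p'$ builds the chain. \done

\emph{Proof of (\ref{general}).} The upper bound is (\ref{upper}). The lower bound is immediate if $\opt\ge c_1L\Delta/(r+1)$. Otherwise take $\opt<\varepsilon^2\le c_1L\Delta/(r+1)$, so that $R\ge r+1$. T1, Lemma 3 and (\ref{values}) give
\begin{equation*}
\mb(\cS)\le\frac{2(r+1)L\Delta}{R}+\frac{\sigma^2}{b}\le Cr\varepsilon^2.
\end{equation*}
Let $\varepsilon^2$ decrease to $\opt$. \done

\emph{Proof of the converse.} Let $R$ be the largest integer with $2(3R^3)^R\le m$. For large $m$ we have $R\ge2$ and $R\ge cr$. Put
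\begin{equation*}
A=3R^3,\quad H=2R,\quad\sigma^2=3R^2L\Delta,\quad\beta=0.
\end{equation*}
Place agents on a complete $A$-ary tree of height $R$, which has at most $2A^R\le m$ nodes. Leave the other agents isolated. Messages go only from child to parent, and every operation takes one tick.

All queries of a chain are made on the path from the node of $p_0$ to the root, or at a single isolated agent. There are at most $2R(R+1)\le3R^2$ of them. Every chain therefore has $\sigma^2/b\ge L\Delta$, and $\mb=L\Delta$.

Now consider the following protocol. Every leaf starts with the model $0$. A nonroot node with model $X$ sends $X-g(X;\xi)/L$ to its parent. The model of the parent is the mean of the $A$ vectors it receives. This takes $2R$ ticks.

The models at height $t$ are independent copies of a random vector $X_t$, because their subtrees are disjoint. Let $\bar\theta_t=\E X_t$ and $\nu_t=\E\|X_t-\bar\theta_t\|^2$. The map $\theta\mapsto\theta-\nabla F(\theta)/L$ is $2$-Lipschitz, so
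\begin{equation*}
\nu_{t+1}\le(4\nu_t+\sigma^2/L^2)/A.
\end{equation*}
Since $\nu_0=0$ and $A\ge8$, induction gives $L^2\nu_t\le2\sigma^2/A$.

The means satisfy $\bar\theta_{t+1}=\bar\theta_t-\E\nabla F(X_t)/L$, and $\|\E\nabla F(X_t)-\nabla F(\bar\theta_t)\|^2\le L^2\nu_t$. Smoothness therefore gives
\begin{equation*}
F(\bar\theta_{t+1})\le F(\bar\theta_t)-\frac{\|\nabla F(\bar\theta_t)\|^2}{2L}+\frac{\sigma^2}{LA}.
\end{equation*}
Summing over $t$ yields
\begin{equation*}
\frac1R\sum_{t<R}\|\nabla F(\bar\theta_t)\|^2\le\frac{2L\Delta}{R}+\frac{2\sigma^2}{A}.
\end{equation*}
Let the seed choose $t^*$ uniformly from $\{0,\dots,R-1\}$, and let nodes at height $t^*$ or above skip the gradient step. Given $t^*$, the model $\hat\theta$ at the root has mean $\bar\theta_{t^*}$ and variance at most $\nu_{t^*}$. Hence
\begin{align*}
\E\|\nabla F(\hat\theta)\|^2&\le2\,\E\|\nabla F(\bar\theta_{t^*})\|^2+2L^2\,\E\nu_{t^*}\\
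&\le\frac{4L\Delta}{R}+\frac{8\sigma^2}{A}=\frac{12L\Delta}{R}.
\end{align*}
Thus $\opt\le(C/r)\,\mb$. \done

\section{Proof of Corollary 1}
We compare (\ref{hybrid}) with the infimum in (\ref{formula}).

Given $(n,\tau)$, take the centers of $N=N_G(n,E\tau)\le n$ covering balls. Run breadth-first search from all centers at once until $n$ agents are reached. This gives a forest with $n-N$ links and depth at most $E\tau$. If $N>1$, attach the centers to the server, at price $C_1N\le2C_1(N-1)$. Give each of the $n$ agents $\tau$ queries. The plan has batch $n\tau$, duration at most $3E\tau$ and price at most $2P(n,\tau)$.

Conversely, take a plan with batch $b\ge\max\{1,\beta\}$, duration $D$ and price $P$, whose tree contains $n$ agents. Since $D\ge E$, the integer $\tau=\lceil D/E\rceil$ satisfies $\tau/K\le2D/H$. Also $b\le n\tau$. Deleting the server, if present, leaves some number $N'$ of components. Each lies in a ball of $G$ of radius $E\tau$, so $N'\ge N_G(n,E\tau)$. As $W\le C_1$, the price of the links is at least
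\begin{equation*}
W(n-N')+C_1(N'-1)\ge\tfrac12\big[W(n-1)+C_1(N'-1)\big].
\end{equation*}
If $b\ge\tau$, replace $n$ by $\lceil b/\tau\rceil\le n$. Otherwise replace $(n,\tau)$ by $(1,b)$. Neither change increases $\tau$ or the link terms of $P(n,\tau)$, and afterwards $b\le n\tau\le2b$. Hence $P(n,\tau)\le2P$, and the bracket in (\ref{hybrid}) is at most twice that in (\ref{formula}).

Without the server, the same argument applies with $N=N'=1$. \done

\end{document}
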